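# Exact Continuous Semi-Implicit Models Without Re-noising

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous semi-implicit models (CoSIM) move between two noise levels by generating a clean sample and adding fresh noise. With this kernel, one deterministic generator can reproduce the diffusion marginals at every target time. Kernels that keep the old noise, such as those of DDPM and DDIM, are usually made exact by sampling the posterior or by giving the generator the target time. In this paper, we ask whether re-noising is necessary, and show that it is not. For every continuous positive data density on $\mathbb R^d$ with $d\ge2$, a single deterministic generator makes all these kernels exact at all step sizes. In particular, noise can be mapped to data along straight lines that have exactly the diffusion marginals. This is impossible in dimension one and for separated clusters. Furthermore, for sub-Gaussian data, such a generator can be locally Lipschitz only if the data are Gaussian with paired covariance eigenvalues. Re-noising is therefore what allows exactness and smoothness to coexist.

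## 1 Introduction

Few-step distillations of diffusion models alternate two operations. A generator maps a noisy point to a clean sample, and a transition kernel returns that sample to a lower noise level. Consistency models (Song et al., 2023) use a kernel that discards the old noise and draws new noise. Yu et al. (2025) adopt this kernel in CoSIM and train it by matching the diffusion marginals at all pairs of times $s<t$. Their generator $G(x_t,t)$ is deterministic and does not see $s$. It can still serve every $s$ at once, because it only has to push the noisy distribution to the data distribution.

The kernels of DDPM (Ho et al., 2020) and DDIM (Song et al., 2021) keep some or all of the old noise, which makes the same demand much harder to meet. Le Van Kiem et al. (2026, Proposition 5) give two sufficient conditions for exactness in this family: re-noise completely, or sample the true posterior. Zhou et al. (2025) obtain a deterministic exact DDIM step by letting the generator depend on $s$. Rectified flow (Liu et al., 2023) and optimal transport seek deterministic straight paths, but they change the intermediate marginals.

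Two recent works study the limits of straight paths. Tsimpos et al. (2026) ask when a process with independent endpoints has a straight conditional flow. They find Gaussian examples and obstructions from separated modes. The preprint arXiv:2612.50449 studies couplings that share both their marginals and their velocity field. We prescribe only the marginals, as the CoSIM loss does.

We ask whether a deterministic generator that ignores $s$ can attain zero CoSIM loss without re-noising. The answer is yes for a large class of data in dimension at least two (Theorem 3.4). For example, if $X$ has a continuous positive density and $N$ is an independent standard Gaussian, there is a Borel map $\Gamma$ with

$$
(1-t)\,\Gamma(N)+tN\ \overset{d}{=}\ (1-t)X+tN\qquad\text{for every }t\in[0,1].
$$

We also identify data for which no such generator exists (Proposition 3.5) and the sub-Gaussian data for which a smooth one exists (Theorem 3.6). For all other sub-Gaussian data, the best DDIM error of an $L$-Lipschitz generator lies between two powers of $1/L$ (Theorem 3.7).

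The construction uses convex integration in the Baire category form of De Lellis & Székelyhidi (2009), with perturbations built from the ultrahyperbolic operator of John (1938). Its closest precedents are Gutmann et al. (1991), who replace a bounded density by a two-valued one while keeping finitely many projections, and Bianchini & Daneri (2020), who show that generic initial data for the pressureless Euler system move along disjoint lines. Here a continuum of marginals must be kept exactly.

## 2 Background

### 2.1 Diffusion Models

Let $X\sim p_0$ and $N\sim\mathcal N(0,I_d)$ be independent, and let $\varphi$ be the density of $N$. The diffusion marginal $p_t$ is the law of

$$
a(t)X+\sigma(t)N,\qquad t\in[0,T].\tag{1}
$$

The functions $a$ and $\sigma$ are continuous, with $a(0)=1$ and $\sigma(0)=0$. We take $\sigma$ strictly increasing, and $a$ non-increasing and positive on $[0,T)$. This covers the variance preserving, variance exploding and flow matching schedules.

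We say that $X$ has an *exponential moment* if $\mathbb Ee^{c|X|}<\infty$ for some $c>0$. It is *sub-Gaussian* if $\mathbb Ee^{c|X|^2}<\infty$ for some $c>0$.

### 2.2 Continuous Transition Kernels

Given $x_t$, a generator defines a clean sample and an implied noise,

$$
Y=G(x_t,t),\qquad Z=\frac{x_t-a(t)Y}{\sigma(t)}.
$$

The family of Song et al. (2021) then sets

$$
x_s=a(s)Y+\kappa Z+\sqrt{\sigma(s)^2-\kappa^2}\,\epsilon,\tag{2}
$$

where $\epsilon$ is a fresh standard Gaussian and $\kappa=\kappa(s,t)\in[0,\sigma(s)]$ is continuous in $s$. CoSIM takes $\kappa=0$, DDIM takes $\kappa=\sigma(s)$, and DDPM takes $\kappa=a(t)\sigma(s)^2/(a(s)\sigma(t))$. A kernel *reuses noise at $t$* if $\kappa(\cdot,t)\not\equiv0$.

**The CoSIM objective.** Let $q_{s,t}$ be the law of $x_s$ when $x_t\sim p_t$. CoSIM averages a divergence between $q_{s,t}$ and $p_s$ over $s<t$. We call $G$ *exact at $t$* for a kernel if $q_{s,t}=p_s$ for all $s\in(0,t)$. Both laws are weakly continuous in $s$, so exactness means zero loss at $t$ for any time schedule with positive density. For $\kappa=0$, it reduces to $G(\cdot,t)_\#p_t=p_0$ (Yu et al., 2025, Proposition 3.2).

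## 3 Exact Generators Without Re-noising

### 3.1 Admissible Couplings

We first express exactness as a property of the pair $(Y,Z)$.

**Definition 3.1.** A pair $(Y,Z)$ is *admissible* if

$$
\alpha Y+\beta Z\overset d=\alpha X+\beta N\qquad\text{for all }\alpha,\beta\in\mathbb R.\tag{3}
$$

A generator is *universally exact at $t$* if its pair $(Y,Z)$ is admissible when $x_t\sim p_t$.

**Proposition 3.2 (Reduction to couplings).** *A universally exact generator is exact for every kernel (2). Conversely, suppose $X$ has an exponential moment. If a generator is exact at $t$ for one kernel that reuses noise at $t$, then it is universally exact at $t$.*

The proof is in Appendix A.1. Condition (3) fixes the characteristic function of $(Y,Z)$ only at parallel frequencies $(\alpha\xi,\beta\xi)$. These fill $\mathbb R^{2d}$ only when $d=1$, so in higher dimensions there is room for dependence. The question is whether there is enough room to make $Y$ a function of $x_t$.

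### 3.2 Existence of Exact Generators

Call an open set *flatly connected* if any two of its points are joined by a polygonal path that lies in the set and in some affine hyperplane. For a nonempty set, this forces $d\ge2$. Convex open sets qualify when $d\ge2$, and star-shaped open sets qualify when $d\ge3$.

**Assumption 3.3.** The distribution $p_0$ has a density that is continuous and positive on a flatly connected open set $\Omega$ and vanishes elsewhere.

Every Gaussian smoothing of a distribution on $\mathbb R^d$, $d\ge2$, satisfies this assumption.

**Theorem 3.4 (Exact deterministic generator).** *Under Assumption 3.3, there is a Borel map $G:\mathbb R^d\times(0,T]\to\mathbb R^d$ that is universally exact at every $t\in(0,T]$.*

*Moreover, given a countable set $D\subset(0,T]$, one can choose $G$ and a single admissible pair $(Y,Z)$ such that, almost surely,*

$$
G\big(a(t)Y+\sigma(t)Z,\ t\big)=Y\qquad\text{for all }t\in D,\tag{4}
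$$

*and $Z$ is a Borel function of $Y$. The law of $(Y,Z)$ can be taken in any weak neighborhood of the law of $(X,N)$.*

Thus the same $G$ gives zero loss for the CoSIM, DDPM and DDIM kernels. By (4), it is also a consistency function at the level of samples on $D$. If $T\in D$ and $x_T\sim p_T$, then DDIM on any grid in $D$ has exact marginals at every step and returns the same sample as the one-step generator.

Intuitively, we start from the true posterior and remove its randomness two candidates at a time. Given candidate outputs $y'$ and $y''$, cut the input space into thin slabs with normal $\xi\perp y'-y''$. Favor $y'$ and $y''$ on alternate slabs. The two candidates move the slabs at the same normal speed, so the excess of one keeps cancelling the deficit of the other at all times. John's operator makes this cancellation exact after localization. Appendix A.2 gives the proof.

### 3.3 Obstructions from Dimension and Support

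The construction needs a direction orthogonal to $y'-y''$ and a path from $y'$ to $y''$ inside the support. Neither requirement can simply be dropped.

**Proposition 3.5 (Forced randomness).** *Let $X$ be non-constant with an exponential moment, and let $(Y,Z)$ be admissible.*

*(a) If $p_0$ is supported on a line, then $Y$ and $Z$ are independent.*

*(b) If $\operatorname{supp}p_0=A\cup A'$ for nonempty closed sets at positive distance, then for all $\alpha,\beta$,*

$$
\big(\mathbf 1_A(Y),\ \alpha Y+\beta Z\big)\overset d=\big(\mathbf 1_A(X),\ \alpha X+\beta N\big).
$$

*In either case, no deterministic generator is exact for a kernel that reuses noise.*

Part (a) is essentially the Cramér–Wold theorem. Part (b) says that even a randomized exact generator must choose its cluster with the true posterior probabilities. See Appendix A.3.

### 3.4 Insights on the Benefit of Re-noising

The error analysis of Yu et al. (2025, Assumption 3.7) takes the generator to be Lipschitz. We now show that an exact generator that reuses noise can rarely be that regular. Call $X$ a *paired Gaussian* if it is Gaussian and every nonzero eigenvalue of its covariance has even multiplicity.

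**Theorem 3.6 (Rigidity).** *Let $X$ be sub-Gaussian and fix $t\in(0,T]$. The following are equivalent.*

*(i) $X$ is a paired Gaussian.*

*(ii) Some affine generator is universally exact at $t$.*

*(iii) Some generator that is locally Lipschitz on an open set of full Lebesgue measure is exact at $t$ for some kernel that reuses noise at $t$.*

In particular, piecewise smoothness is already too much to ask. The reason is that the Jacobian determinant along a family of straight lines is a polynomial of degree at most $d$. The reciprocal of the diffusion density along those lines must then be a polynomial too. The proof is in Appendix A.4.

The same mechanism gives a quantitative bound. For the DDIM kernel, set

$$
e(L)=\inf_{\operatorname{Lip}G(\cdot,t)\le L}\ \sup_{0<s<t}W_1(q_{s,t},p_s).
$$

**Theorem 3.7 (Polynomial cost of smoothness).** *Let $X$ be sub-Gaussian and not a paired Gaussian. There is a constant $C$, depending on $p_0$, $t$ and the schedule, such that*

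$$
L^{-C}\le e(L)\le C L^{-1/(4d+3)}\qquad\text{for all }L\ge2.
$$

The upper bound is the standard approximation of couplings by maps, as in Pratelli (2007). It holds in every dimension, so Proposition 3.5 concerns attainment of zero error. Both bounds are proved in Appendix A.5.

Together, these results single out the CoSIM kernel for early-stopped data.

**Corollary 3.8.** *Let $d\ge2$, $a(t)>0$, and $X=X'+\delta N'$. Here $\delta>0$, $X'$ is bounded and non-constant, and $N'$ is an independent standard Gaussian. Every kernel (2) has an exact Borel generator at $t$. It has an exact locally Lipschitz generator if and only if $\kappa(\cdot,t)\equiv0$.*

*Proof.* Theorem 3.4 gives the first claim. If $X$ were Gaussian, characteristic functions would show that $X'$ is Gaussian, and hence constant. So Theorem 3.6 excludes every kernel that reuses noise.

For $\kappa\equiv0$, use the probability flow map (see also Mikulincer & Shenfeld, 2023). The log-density of $X'+\sqrt vN$ has Hessian $v^{-2}\operatorname{Cov}(X'\mid X'+\sqrt vN)-v^{-1}I$, which is uniformly bounded for $v\ge\delta^2$. The flow from $v=\delta^2+\sigma(t)^2/a(t)^2$ to $v=\delta^2$ is therefore Lipschitz. Applied to $x_t/a(t)$, it pushes $p_t$ to $p_0$. ∎

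## 4 Examples

The table records whether an exact generator exists for a kernel that reuses noise. Each entry follows from Section 3.

| Data distribution | Borel generator | Locally Lipschitz generator |
|---|---|---|
| $\mathcal N(0,1)$ | no | no |
| $\mathcal N(0,I_d)$, $d$ even | yes | yes |
| $\mathcal N(0,I_d)$, $d\ge3$ odd | yes | no |
| Uniform on a convex body, $d\ge2$ | yes | no |
| Uniform on two disjoint closed balls | no | no |
| Empirical measure with at least two atoms | no | no |
| The same measure after Gaussian smoothing, $d\ge2$ | yes | no |

**Log-concave data.** Here the classification is complete: an exact generator exists if and only if the support is not one-dimensional. Dimension zero is trivial. Log-concave laws have exponential moments, so Proposition 3.5(a) handles dimension one. In higher dimensions, Assumption 3.3 holds inside the affine hull of the support. Apply Theorem 3.4 there, and keep independent Gaussian noise in the orthogonal directions.

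## 5 Conclusion

Deterministic straight paths are compatible with all the marginals of a diffusion for every continuous positive density in dimension at least two. A single generator can then make every kernel from CoSIM to DDIM exact. Outside a small Gaussian class, however, sub-Gaussian data admit a smooth exact generator only if the old noise is discarded.

**Limitations.** The existence proof gives no training algorithm, and we do not know whether the generator can be continuous. Exactness holds at all times, but (4) is proved only for a countable set of times, so we do not claim a non-crossing ODE flow. Connected supports outside Assumption 3.3 are not classified in general. The exponents in Theorem 3.7 do not match, and the one in the lower bound is not explicit.

## Appendix A: Theoretical Results

### A.1 Proof of Proposition 3.2

**Lemma A.1.** *Suppose $X$ has an exponential moment. If (3) holds for infinitely many pairwise non-proportional $(\alpha,\beta)$, then it holds for all $(\alpha,\beta)$.*

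*Proof.* Two non-proportional pairs show that $(Y,Z)$ has an exponential moment. Fix $\theta\in\mathbb R^d$ and $k\in\mathbb N$. Both $\mathbb E(\theta\cdot(\alpha Y+\beta Z))^k$ and $\mathbb E(\theta\cdot(\alpha X+\beta N))^k$ are homogeneous polynomials in $(\alpha,\beta)$. They agree in infinitely many directions, so they are identical. A law with an exponential moment is determined by its moments. ∎

If $(Y,Z)$ is admissible, then (2) has the law of $a(s)X+\kappa N+\sqrt{\sigma(s)^2-\kappa^2}\,\epsilon$, which is $p_s$.

Conversely, suppose $q_{s,t}=p_s$. Dividing by the characteristic function of the fresh noise gives (3) for $(\alpha,\beta)=(1,\kappa(s,t)/a(s))$. The ratio $\kappa(s,t)/a(s)$ is continuous, tends to zero as $s\to0$, and is not identically zero. It therefore takes infinitely many values, and Lemma A.1 applies. ∎

### A.2 Proof of Theorem 3.4

Let $B,F\subset\mathbb R^d$ be nonempty open sets, with $F$ flatly connected. Call $g\in C_c^\infty(B\times F)$ *invisible* if

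$$
\int g(x,y)\,h(\alpha x+\beta y)\,dx\,dy=0
$$

for all $\alpha,\beta\in\mathbb R$ and all smooth $h$. Invisible functions form a vector space and have integral zero.

**Lemma A.2 (Transfer between two outputs).** *Let $\chi$ be a smooth probability density supported in $\{|y|\le r\}$. Suppose $y'$ and $y''$ are joined by a polygonal path that lies in a hyperplane with unit normal $\xi$ and whose closed $r$-neighborhood lies in $F$. For each $c\in C_c^\infty(B)$ there is $E\in C_c^\infty(B\times F)$ such that, for every $\lambda>0$, the function*

$$
g_\lambda=c(x)\cos(\lambda\xi\cdot x)\big[\chi(y-y')-\chi(y-y'')\big]+\lambda^{-1}\sin(\lambda\xi\cdot x)\,E(x,y)
$$

*is invisible.*

*Proof.* For $e\in\mathbb R^d$, consider John's operator

$$
\Box_e=(\xi\cdot\nabla_x)(e\cdot\nabla_y)-(e\cdot\nabla_x)(\xi\cdot\nabla_y).
$$

It annihilates $h(\alpha x+\beta y)$, since both terms give $\alpha\beta\,\xi^\top(\nabla^2h)e$. Integration by parts then shows that $\Box_e\phi$ is invisible for every $\phi\in C_c^\infty(B\times F)$.

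Let $y'=o_0,\dots,o_m=y''$ be the vertices of the path, and put $e_i=o_i-o_{i-1}\perp\xi$. Define

$$
b_i(y)=\int_0^1\chi(y-o_{i-1}-\theta e_i)\,d\theta\ \in C_c^\infty(F).
$$

Then $e_i\cdot\nabla b_i=\chi(y-o_{i-1})-\chi(y-o_i)$. Because $e_i\cdot\xi=0$,

$$
\Box_{e_i}\big[\lambda^{-1}\sin(\lambda\xi\cdot x)\,c\,b_i\big]=\cos(\lambda\xi\cdot x)\,c\;e_i\cdot\nabla b_i+\lambda^{-1}\sin(\lambda\xi\cdot x)\,\Box_{e_i}(c\,b_i).
$$

Sum over $i$. ∎

For a probability measure $\nu$ on $\mathbb R^d\times\mathbb R^d$, define

$$
J(\nu)=\inf_{\Gamma\in C_b(\mathbb R^d;\mathbb R^d)}\int\min\{1,|y-\Gamma(x)|\}\,d\nu.
$$

Bounded Borel maps $\Gamma$ give the same infimum, by approximation in $L^1$. If $J(\nu)=0$, then some sequence $\Gamma_n(x)$ converges to $y$ almost surely, so $y$ is almost surely a Borel function of $x$.

**Lemma A.3 (Removing randomness).** *Let $f$ be a continuous positive probability density on $B\times F$. Let $U$ be a weakly open set containing $f$, and let $\eta\in(0,1)$. There is an invisible $g$ such that $f+g>0$ on $B\times F$, $f+g\in U$, and $J(f+g)<3\eta$.*

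*Proof.* **Step 1: uniform paths.** For each compact $K\subset F$ there is $r_K>0$ with the following property. Any two points of $K$ are joined by a polygonal path in a hyperplane whose closed $r_K$-neighborhood lies in $F$.

By compactness of $K\times K$, it suffices to check this near each pair $(y',y'')$. If $y'=y''$, join nearby pairs by segments. Otherwise, nearby pairs are images of $(y',y'')$ under affine maps close to the identity. These maps carry one fixed path to the required paths.

**Step 2: finitely many outputs.** Choose $\zeta\in C_c(B\times F)$ with $0\le\zeta<1$ and $\int\zeta f>1-\eta$. Choose a compact product $K_B\times K_F\subset B\times F$ whose interior contains $\operatorname{supp}\zeta$. On this product, $(1-\zeta)f$ has a positive minimum.

Mollify $\zeta f$ with $\chi\otimes\chi$, at a small radius $r\le\min\{\eta,r_{K_F}\}$. Then replace the convolution in $y$ by a Riemann sum. The result is supported in $K_B\times K_F$ and is uniformly as close to $\zeta f$ as we wish. Hence

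$$
f=f_0+\sum_{j=1}^n m_j(x)\,\chi(y-y_j),\tag{5}
$$

where $y_j\in K_F$ and the $m_j\ge0$ are smooth and supported in $K_B$. The remainder $f_0$ is continuous and positive on $B\times F$, with $\int f_0<\eta$. Put $M=\sum_jm_j$.

**Step 3: separating the weights.** Fix $n$, $\chi$ and the $y_j$. Consider all representations

$$
\tilde f=\tilde f_0+\sum_j\tilde m_j(x)\,\chi(y-y_j)
$$

in which $\tilde f\in U$, $\tilde f-f$ is invisible, $\tilde f_0$ is continuous and positive, and the $\tilde m_j\ge0$ are smooth with sum $M$. By (5), there is at least one. We claim that

$$
Q=\sum_{j<k}\int\tilde m_j\tilde m_k\,dx
$$

has infimum zero over these representations.

Suppose the infimum is $Q_*>0$. In any representation, choose $j<k$ with $\int\tilde m_j\tilde m_k\ge Q_*/n^2$, and set

$$
c=\tilde m_j\tilde m_k/\|M\|_\infty\le\min\{\tilde m_j,\tilde m_k\}.
$$

Add the function $g_\lambda$ of Lemma A.2 for the pair $y_j,y_k$. The two weights become

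$$
\tilde m_j+c\cos(\lambda\xi\cdot x),\qquad \tilde m_k-c\cos(\lambda\xi\cdot x).
$$

They are nonnegative and their sum is unchanged. The remainder becomes $\tilde f_0+\lambda^{-1}\sin(\lambda\xi\cdot x)E$. It is positive for large $\lambda$, since $\tilde f_0$ has a positive minimum on $\operatorname{supp}E$. By the Riemann–Lebesgue lemma, $g_\lambda\to0$ weakly, so $\tilde f+g_\lambda\in U$ for large $\lambda$. We have thus obtained another representation.

Because $\tilde m_j+\tilde m_k$ is unchanged, the change in $Q$ equals

$$
\int(\tilde m_k-\tilde m_j)\,c\cos(\lambda\xi\cdot x)\,dx-\int c^2\cos^2(\lambda\xi\cdot x)\,dx\ \longrightarrow\ -\frac12\int c^2
$$

as $\lambda\to\infty$. By Cauchy–Schwarz, $\int c^2\ge Q_*^2/(n^4\|M\|_\infty^2|K_B|)$. Every representation can therefore be improved by a fixed positive amount, which contradicts the definition of $Q_*$.

**Step 4: conclusion.** Let $\Gamma(x)=y_j$, where $j$ is the first index maximizing $\tilde m_j(x)$. Every other weight satisfies $\tilde m_k\le\sqrt{\tilde m_j\tilde m_k}$ at $x$. By Cauchy–Schwarz, the other weights have total mass at most $n\sqrt{|K_B|Q}$. Also $\int\tilde f_0=1-\int M<\eta$. Hence

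$$
J(\tilde f)\le\eta+r+n\sqrt{|K_B|Q}<3\eta
$$

when $Q$ is small enough. ∎

**The category argument.** Let $\mathcal S$ be the set of densities $p_0(y)\varphi(z)+g(y,z)$ that are positive on $\Omega\times\mathbb R^d$, with $g\in C_c^\infty(\Omega\times\mathbb R^d)$ invisible. Each is the density of an admissible pair. Admissible laws form a weakly closed set, which is tight because both marginals are fixed. The weak closure $\overline{\mathcal S}$ is therefore compact and metrizable, and consists of admissible laws.

For $t>0$, let $J_t(\nu)$ be $J$ evaluated at the law of $(a(t)y+\sigma(t)z,\ y)$ under $\nu$. Let $J_0(\nu)$ be $J$ evaluated at the law of $(y,z)$. Each $J_t$ is an infimum of weakly continuous functions, so $\{J_t<3\eta\}$ is open in $\overline{\mathcal S}$.

This set is also dense. For $t>0$, the change of variables $x=a(t)y+\sigma(t)z$ preserves the family of scalar combinations, and hence invisibility. So Lemma A.3 applies to every element of $\mathcal S$, with $B=\mathbb R^d$ and $F=\Omega$. For $t=0$, apply it with $B=\Omega$ and $F=\mathbb R^d$.

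By Baire's theorem, $\{J_t=0\}$ is a dense $G_\delta$ for each $t$. So is the intersection of these sets over $t\in D\cup\{0\}$. Choose $\nu_*$ in this intersection and in the prescribed neighborhood of the law of $(X,N)$. Under $\nu_*$, $Z$ is a function of $Y$, and $Y$ is a function of $a(t)Y+\sigma(t)Z$ for every $t\in D$.

**Joint measurability.** The map $(t,\nu)\mapsto J_t(\nu)$ is upper semicontinuous on $(0,T]\times\overline{\mathcal S}$. Its zero set is thus Borel, with comeager sections. A Borel subset of a product of Polish spaces whose sections are all non-meager admits a Borel selection (Kechris, 1995, Theorem 18.6). We obtain a Borel map $t\mapsto\nu_t$ with $J_t(\nu_t)=0$. Redefine $\nu_t=\nu_*$ on the countable set $D$.

Let $I_n(x)$ be the dyadic cube of side $2^{-n}$ containing $x$. Define $G$ coordinatewise by

$$
\arctan G_i(x,t)=\lim_{n\to\infty}\mathbb E_{\nu_t}\big[\arctan Y_i\ \big|\ a(t)Y+\sigma(t)Z\in I_n(x)\big],
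$$

and set $G_i=0$ wherever the limit does not exist in $(-\pi/2,\pi/2)$. This map is Borel. Martingale convergence gives $G(a(t)Y+\sigma(t)Z,t)=Y$ almost surely under $\nu_t$. Hence the pair generated from $x_t\sim p_t$ has the admissible law $\nu_t$, and (4) holds. ∎

### A.3 Proof of Proposition 3.5

(a) After a rotation, write $X=m+X_1e_1$. Since $Y\overset d=X$, also $Y=m+Y_1e_1$. Taking $\beta=1$ in (3) gives

$$
\mathbb E\,e^{i\alpha\xi_1Y_1+i\xi\cdot Z}=\mathbb E\,e^{i\alpha\xi_1X_1+i\xi\cdot N}.
$$

The pairs $(\alpha\xi_1,\xi)$ are dense in $\mathbb R\times\mathbb R^d$. Therefore $(Y,Z)\overset d=(X,N)$.

(b) Let $\delta=\operatorname{dist}(A,A')/2$, and let $V$ be the open $\delta$-neighborhood of $A$. Then $\mathbf 1_V(Y+uZ)=\mathbf 1_A(Y)$ unless $|uZ|\ge\delta$. All moments are finite. So for every homogeneous polynomial $h$ and every $m$,

$$
\mathbb E[(\mathbf 1_Vh)(Y+uZ)]=\mathbb E[\mathbf 1_A(Y)\,h(Y+uZ)]+O(|u|^m)\qquad(u\to0).
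$$

The same holds for $(X,N)$, and the two left sides agree by (3). The polynomials $u\mapsto\mathbb E[\mathbf 1_A(Y)h(Y+uZ)]$ and $u\mapsto\mathbb E[\mathbf 1_A(X)h(X+uN)]$ thus agree to every order, so they coincide. By homogeneity and continuity, the identity extends to all combinations $\alpha Y+\beta Z$. Moment determinacy proves (b).

Finally, the conditional law of $X$ given $a(t)X+\sigma(t)N$ is equivalent to $p_0$. In case (a) it is not a point mass, and in case (b) it gives $A$ a probability in $(0,1)$. So $Y$ cannot be a function of $x_t$. Proposition 3.2 gives the last claim. ∎

### A.4 Proof of Theorem 3.6

**(i) implies (ii).** Let $X\sim\mathcal N(\mu,\Sigma)$. Pairing the eigenvectors of $\Sigma$ gives an antisymmetric matrix $K$ with $KK^\top=\Sigma$. Put $Y=\mu+KZ$ with $Z$ standard Gaussian. Then $\alpha Y+\beta Z$ is Gaussian with mean $\alpha\mu$ and covariance $\alpha^2\Sigma+\beta^2I$, so the pair is admissible. The generator is

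$$
G(x,t)=\mu+K\big(\sigma(t)I+a(t)K\big)^{-1}\big(x-a(t)\mu\big).
$$

**(ii) implies (iii).** Take the DDIM kernel.

The remaining implication needs two lemmas. Let $\rho_w$ be the density of $N+wX$, and put $w_0=a(t)/\sigma(t)$. We regard $G$ as a function of $x=x_t/\sigma(t)$, so that $x\sim\rho_{w_0}$. Define

$$
\Phi_\tau(x)=x+\tau G(x)=Z+(w_0+\tau)Y.
$$

For $(y,z)\in\mathbb R^{2d}$, set $R_{y,z}(w)=\varphi(z)/\rho_w(z+wy)$. Then

$$
\frac1{R_{y,z}(w)}=\mathbb E\exp\Big(-w\,z\cdot(y-X)-\frac{w^2}2|y-X|^2\Big).\tag{6}
$$

Since $X$ is sub-Gaussian, the right side is holomorphic in a strip around the real axis. It is positive on that axis, so $R_{y,z}$ is real analytic. Call $(y,z)$ *polynomial* if $R_{y,z}$ is a polynomial of degree at most $d$.

**Lemma A.4.** *If the $z$-coordinates of polynomial pairs are dense in $\mathbb R^d$, then $X$ is a paired Gaussian.*

*Proof.* Fix a unit vector $\theta$. Choose polynomial pairs $(y_n,z_n)$ with $|z_n-n\theta|\le1$, and put $\Lambda_n=\max\{|z_n|,|y_n|,|z_n\cdot y_n|\}$, which tends to infinity. Along a subsequence,

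$$
z_n/\Lambda_n\to c\theta,\qquad|y_n|/\Lambda_n\to b,\qquad z_n\cdot y_n/\Lambda_n\to m,
$$

with $\max\{c,b,|m|\}=1$. At $w=\omega/\Lambda_n$, the integrand in (6) is at most $e^{|\omega|(1+|X|)}$. Dominated convergence gives, for real $\omega$,

$$
\frac1{R_{y_n,z_n}(\omega/\Lambda_n)}\to H(\omega):=e^{-m\omega-b^2\omega^2/2}\,\mathbb Ee^{c\omega\theta\cdot X}.
$$

Thus $P=1/H$ is a pointwise limit of polynomials of degree at most $d$, and is itself a polynomial. The function $H$ is entire, so $HP=1$ on $\mathbb C$. Hence $P$ has no zeros, and $H\equiv H(0)=1$.

It follows that $c\,\theta\cdot X\sim\mathcal N(m,b^2)$. If $c=0$, then $m=b=0$, which is impossible. So every $\theta\cdot X$ is Gaussian, and $X\sim\mathcal N(\mu,\Sigma)$.

Now take any polynomial pair. The Gaussian density formula gives

$$
R_{y,z}(w)^2=\det(I+w^2\Sigma)\,e^{r(w)}
$$

with $r$ rational. Then $S=e^r$ is rational too, and $S'/S=r'$. The derivative of a rational function has zero residues, so $S$ has no zeros or poles and is constant. Thus $\det(I+w^2\Sigma)$ is a constant times the square of a polynomial. Its zeros have even order, which is the required condition on the eigenvalues. ∎

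For a test function $h$, write

$$
\Delta_G(\tau,h)=\int h(\Phi_\tau(x))\,\rho_{w_0}(x)\,dx-\int h\,\rho_{w_0+\tau}.
$$

**Lemma A.5.** *Suppose $(y_*,z_*)$ is not polynomial, and put $x_*=z_*+w_0y_*$. There are $k>d$ and $\delta,c,C>0$ with the following property. Let $L\ge1$, let $G$ be $L$-Lipschitz, and let $x_1$ satisfy $|x_1-x_*|\le\delta$ and $|G(x_1)-y_*|\le\delta$. Then there are $\tau\in(0,C/L]$ and a $1$-Lipschitz $h$, with $|h|\le1$ and support in $\{|x-x_1|\le C/L\}$, such that*

$$
|\Delta_G(\tau,h)|\ge cL^{-(k+d+1)}.
$$

*Proof.* Put $A(x,y,\tau)=\rho_{w_0}(x)/\rho_{w_0+\tau}(x+\tau y)$. This function is smooth, and

$$
A(x_*,y_*,\tau)=R_{y_*,z_*}(w_0+\tau)/R_{y_*,z_*}(w_0).
$$

By analyticity, $\partial_\tau^kA(x_*,y_*,0)\ne0$ for some $k>d$. Choose $\delta\le1/(2k)$ and $c_1>0$ so that $\partial_\tau^kA$ has constant sign and modulus at least $c_1$ whenever

$$
|x-x_*|\le2\delta,\qquad |y-y_*|\le2\delta,\qquad 0\le\tau\le k\delta.
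$$

Let $r=\delta/L$ and $\psi(x)=(r-|x-x_1|)_+$. For $0\le\tau\le kr$, the map $\tau G$ is $\frac12$-Lipschitz. So $\Phi_\tau$ is a bijection with a $2$-Lipschitz inverse and almost everywhere positive Jacobian determinant. Define

$$
h_\tau=(\psi\circ\Phi_\tau^{-1})/\rho_{w_0+\tau}.
$$

Its support lies within $r+kr(|y_*|+2\delta)$ of $x_1$, and hence in a fixed compact set. Its supremum and Lipschitz constant are therefore bounded by a constant $C_1$ independent of $G$ and $L$. A change of variables gives

$$
\Delta_G(\tau,h_\tau)=\int\psi(x)A(x,G(x),\tau)\,dx-\int\psi(x)\det(I+\tau\nabla G(x))\,dx.
$$

Take the $k$-th forward difference at $\tau=0,r,\dots,kr$. The second integral is a polynomial of degree at most $d<k$, so it drops out. By the mean value theorem for finite differences, the first contributes a term of modulus at least

$$
c_1r^k\int\psi=c_2r^{k+d+1}.
$$

Hence $|\Delta_G(\tau,h_\tau)|\ge2^{-k}c_2r^{k+d+1}$ at one of these points. That point is not $\tau=0$, where $\Delta_G$ vanishes. Take $h=h_\tau/C_1$. ∎

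**(iii) implies (i).** By Proposition 3.2, $(Y,Z)$ is admissible, so $\Delta_G\equiv0$. Let $G$ be Lipschitz on the ball $B_*$ of radius $r_0$ about $x_*$. Suppose that the pair $(G(x_*),\,x_*-w_0G(x_*))$ is not polynomial.

Extend $G|_{B_*}$ to a globally Lipschitz map $\tilde G$. Apply Lemma A.5 to $\tilde G$ with $x_1=x_*$ and $L$ large. The resulting $h$ is supported within $r_0/2$ of $x_*$. The integrands defining $\Delta_{\tilde G}$ and $\Delta_G$ can differ only when a point outside $B_*$ is moved into this support. Since $\tau\le C/L$,

$$
cL^{-(k+d+1)}\le|\Delta_{\tilde G}(\tau,h)-\Delta_G(\tau,h)|\le\mathbb P\Big(|G(x)|\ge\frac{r_0L}{2C}\Big)+\mathbb P\Big(|\tilde G(x)|\ge\frac{r_0L}{2C}\Big).
$$

Both $G(x)\sim p_0$ and $\tilde G(x)$ have all moments. The right side therefore decays faster than any power of $L$, a contradiction.

Thus $(Y,Z)$ is almost surely polynomial. Since $Z$ is standard Gaussian, Lemma A.4 gives (i). ∎

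### A.5 Proof of Theorem 3.7

**Lower bound.** Suppose no exponent works. Then there are $L_n\ge2$ and $L_n$-Lipschitz generators $G_n$ with error below $L_n^{-n}$.

In the variables of Appendix A.4, the DDIM step is $x_s/\sigma(s)=\Phi_\tau(x)$, where $\tau=a(s)/\sigma(s)-w_0$ ranges over $(0,\infty)$. On each bounded range of $\tau$, $\sigma(s)$ is bounded below. Writing $\Phi^{(n)}_\tau$ for the map associated with $G_n$, we get

$$
\sup_{0<\tau\le\tau_1}W_1\big((\Phi^{(n)}_\tau)_\#\rho_{w_0},\ \rho_{w_0+\tau}\big)\le C(\tau_1)\,L_n^{-n}.\tag{7}
$$

The associated pairs $(Y_n,Z_n)$ are tight, because $Z_n+wY_n$ converges in law for every $w\ge w_0$. Along a subsequence they converge to a pair with $Z+wY\sim\rho_w$ for all such $w$. This pair is admissible by Lemma A.1, so $Z$ is standard Gaussian. By Lemma A.4, its support contains a point $(y_*,z_*)$ that is not polynomial.

By weak convergence, for all large $n$ the graph of $G_n$ contains a point $(x_1,G_n(x_1))$ as required in Lemma A.5. After rescaling, $G_n$ is Lipschitz with constant $\max\{1,\sigma(t)\}L_n$. Lemma A.5 and (7) now give

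$$
c'L_n^{-(k+d+1)}\le C'L_n^{-n},
$$

with constants independent of $n$. This fails for large $n$, since $L_n\ge2$.

**Upper bound.** Let $x_t=a(t)X+\sigma(t)N$, and let $C$ denote constants independent of an integer $R\ge1$. Partition $[-R,R]^d$ into $n=(2R^2)^d$ cubes $I_1,\dots,I_n$ of side $1/R$, with centers $c_1,\dots,c_n$. Let $I_0$ be the complement, and put $c_0=0$.

For $i\ge1$, cut $I_i$ along its first coordinate into boxes $I_{ij}$, $0\le j\le n$, with

$$
\mathbb P(x_t\in I_{ij})=\mathbb P(x_t\in I_i,\ X\in I_j).
$$

Set $G_0=c_j$ on $I_{ij}$ and $G_0=0$ on $I_0$. Match these events of equal probability, and leave $x_t$ fixed on $I_0$. This shows that the laws of $(x_t,G_0(x_t))$ and $(x_t,X)$ are at $W_1$ distance at most

$$
\frac{2\sqrt d}{R}+\mathbb E\big[|X|\mathbf 1_{X\in I_0}\big]+\mathbb E\big[|X|\mathbf 1_{x_t\in I_0}\big]\le\frac CR.
$$

The last step uses the Cauchy–Schwarz and Chebyshev inequalities.

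Mollify $G_0$ at radius $r=(Rn)^{-2}$ to obtain $G$. Then $\operatorname{Lip}G\le CR/r\le CR^{4d+3}$. The two maps differ only within distance $r$ of at most $Cn^2$ hyperplanes. Each such neighborhood has $p_t$-probability at most $r/\sigma(t)$. Therefore

$$
\mathbb E|G(x_t)-G_0(x_t)|\le CRn^2r=C/R.
$$

The output (2) is a linear function of $(x_t,Y)$ with coefficients in $[-1,1]$, plus independent noise. It has law $p_s$ when $Y$ is replaced by $X$. Hence $W_1(q_{s,t},p_s)\le C/R$ for all $s<t$. Take $R$ of order $L^{1/(4d+3)}$. For bounded $L$, use $G=0$ and enlarge $C$. ∎
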